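# Direct multi-window STFT phase retrieval at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alaifari and Yang proposed to stabilize the direct inversion formula for short-time Fourier transform (STFT) phase retrieval by measuring with many Hermite windows or rotated dilated Gaussians. We show that, under counting noise, these windows remove the statistical cost of the missing phase. For signals on $\mathbb R^d$ of Hermite–Sobolev regularity $s$, a total of $m$ counts gives a mean square error of order $m^{-s/(s+d)}$. This is the minimax rate for denoising with known phase, and no choice of windows improves it. It is attained without logarithmic loss by Hermite windows for $d=1$ and by Gaussian windows for $d\ge2$. No connectivity of the signal is assumed. The reconstruction applies the direct formula once per dyadic scale and solves no optimization problem. For $d=1$, $O(\log m)$ Hermite windows attain the rate up to logarithms. Gaussian windows do so too, but polynomially many are needed. As a consequence, non-adaptive Gaussian measurements are rate-optimal for the tomography of pure states of any fixed number of bosonic modes, up to logarithms for one mode.

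## 1. Introduction

Detectors in optics and diffraction imaging count particles and do not register phase. In ptychography, the counts are distributed according to the squared modulus of an STFT. We ask how accurately a signal can be recovered from a given number of such counts.

For $z=(x,y)\in\mathbb R^{2d}$, let $T_zg(t)=e^{2\pi i y\cdot(t-x/2)}g(t-x)$. The cross-ambiguity function is $\mathcal A(f,g)(z)=\langle f,T_zg\rangle$, and $\mathcal Af=\mathcal A(f,f)$. The STFT $V_gf$ equals $\mathcal A(f,g)$ up to a unimodular factor. Moyal's identity [12] states that

$$\langle \mathcal A(f,g),\mathcal A(f',g')\rangle=\langle f,f'\rangle\overline{\langle g,g'\rangle}. \tag{1.1}$$

With $[(x,y),(x',y')]=y\cdot x'-x\cdot y'$, it gives

$$\int_{\mathbb R^{2d}}|V_gf(z)|^2e^{2\pi i[z,\zeta]}\,dz=\mathcal Af(\zeta)\,\overline{\mathcal Ag(\zeta)}. \tag{1.2}$$

Division by $\overline{\mathcal Ag}$ recovers $\mathcal Af$, and hence $f$ up to a global phase. This direct formula underlies Wigner distribution deconvolution [19]. Errors are measured by $\operatorname{dist}(f,h)=\min_{|\omega|=1}\|f-\omega h\|_2$.

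Phase retrieval from frames is never uniformly stable in infinite dimensions [4, 9], and with a Gaussian window it is severely ill-posed [5]. The known positive results allow a separate phase on each component of the spectrogram [3], involve a Cheeger or Poincaré constant of the signal [13, 18], or hold at special signals [7]. Local stability fails on a dense set [6]. Optimal guarantees under Poisson noise are known for independent Gaussian measurement vectors in finite dimensions [10], which have no time-frequency structure.

Alaifari and Yang [1] proposed to use (1.2) with several windows whose ambiguity functions jointly cover a large disc. They introduced two families, rotated dilated Gaussians and Hermite functions. Their error bounds involve a division threshold, the covered region, and the value of the signal at an anchor point. This leaves open how much of the ill-posedness the extra windows remove.

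**Question.** Suppose that a fixed number of counts is shared among the windows. Can a reconstruction based on (1.2) be as accurate, uniformly over a smoothness class, as if the phase had been measured?

We show that it can. Signals and windows have norm one. A *count* with window $g$ is a random point $z$ with density $|V_gf(z)|^2$. This is Poisson noise conditioned on the total number of counts. With $h_n$, $n\in\mathbb N_0^d$, the Hermite functions and $\varphi=h_0$, set

$$\|f\|_{(s)}^2=\sum_n(1+|n|)^s|\langle f,h_n\rangle|^2,\qquad \mathcal S(s,B)=\{f:\|f\|_2=1,\ \|f\|_{(s)}\le B\}.$$

We use three systems $(\nu_k)_{k\ge0}$ of probability measures on windows. Throughout, $r=2^k$.

- **(G)** $\nu_k$ is the law of the Gaussian of width $r$ after a uniformly random unitary rotation of the time-frequency space.
- **(H)** $d=1$, and $\nu_k$ is uniform on $\{h_n:r^2\le n\le 2r^2\}$.
- **(H2)** $d=1$, and $\nu_k$ is uniform on the pair $\{h_{r^2},h_{r^2+1}\}$.

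For each count, independently, we draw a scale $k\le k_*$ with probability $q_k\propto(k+1)^{-2}$, draw $g$ from $\nu_k$, and record $(k,g,z)$. The cutoff $k_*$ may be infinite, in which case the design does not depend on $m$, $s$ or $B$. It may also be finite and of order $\log m$; see Section 2.3.

**Theorem 1.1.** *Let $s>0$, $B\ge2$ and $m\ge B^{2d/s}$, and put*
$$\varrho=\big(B^{2d/s}/m\big)^{s/(s+d)}.$$
*There are $c,C>0$, depending only on $s$ and $d$, with the following properties.*

*(a) Use system (H) if $d=1$ and system (G) if $d\ge2$. From $m$ counts, Algorithm 1 returns $\hat f$ with*
$$\sup_{f\in\mathcal S(s,B)}\mathbb E\operatorname{dist}(f,\hat f)^2\le C\varrho .$$

*(b) For every estimator based on $m$ counts, with arbitrary and even adaptively chosen windows, this supremum is at least $c\varrho$. The same holds for every quantum measurement on $m$ copies of the state $f$.*

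If the complex-valued STFT is observed in white noise of level $m^{-1/2}$, the problem is the Gaussian sequence model, whose minimax rate is also $\varrho$ [22]. In this sense the missing phase costs only a constant factor.

The uniformity in $B$ has a finite-dimensional consequence. For $d=1$ and unit vectors in the span of $h_0,\dots,h_{n-1}$, the error is at most $C_s(n/m)^{s/(s+1)}$ for every $s$. A bounded number of counts per degree of freedom therefore gives any prescribed accuracy.

**Theorem 1.2.** *Let $d=1$, $s>0$, $B\ge2$ and $m\ge2$. With system (G) or (H2), a variant of Algorithm 1 satisfies*
$$\sup_{f\in\mathcal S(s,B)}\mathbb E\operatorname{dist}(f,\hat f)^2\le C_{s,B}\,m^{-s/(s+1)}(\log m)^6 .$$
*In particular, $O(\log m)$ Hermite windows suffice for this bound.*

In contrast, any $N$ Gaussian windows leave an error of at least $c(N^2\log m)^{-s}$ (Proposition 4.1). The advantage of Hermite windows noted in [1] is thus exponential in the number of windows.

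For Gaussian $g$, a count is the outcome of a Gaussian measurement on the pure state $f$. The minimax rate over *all* quantum measurements was found for one mode by Butucea, Guţă and Nussbaum [8], who proposed it as a benchmark for specific methods. For $d=1$ and fixed $B$, the lower bound in (b) is theirs. Mele et al. [15] treat several modes, also with unrestricted measurements. Bounds for homodyne data [11, 14] concern general mixed states and do not give this rate. Theorems 1.1 and 1.2 show that non-adaptive single-copy Gaussian measurements meet the benchmark, up to logarithms if $d=1$.

We now describe the idea. A ball of radius $R$ carries about $R^{2d}$ degrees of freedom, so the target error is $R^{2d}/m$. By (1.1), the mean of $|\mathcal Ag|^2$ on that ball is $O(R^{-2d})$. One global division in (1.2) therefore recovers $\mathcal Af$ with an integrated variance of at least about $R^{4d}/m$. We instead use windows of size $r$ only to find the relative phases of blocks of size $r$ that have already been reconstructed. Each phase costs at most $r^{2d}/m$, and there are only $(R/r)^{2d}$ of them. Two further points need proof. A weak block may be hidden by the noise of a bright neighbor, which we handle by a local choice of anchor. The sum over scales must also converge, which follows from a large-values estimate for the STFT.

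Deconvolution followed by phase synchronization is used with a single short window in [17]. Multiscale synchronization on grids appears in [2]. Our large-values argument is that of Halász and Montgomery [16].

Section 2 treats the window systems and gives the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

## 2. A multiscale approach for STFT phase retrieval

We write $\langle z\rangle=1+|z|$, so that $\langle z+z'\rangle\le\langle z\rangle\langle z'\rangle$. Constants in $\lesssim$ may depend on $d$, $s$ and on exponents such as $N,p,\beta$. They do not depend on $f$, $m$, $B$ or the scales.

Let $Z_1,\dots,Z_{2d}$ be the position operators $t_i$ followed by the momentum operators $(2\pi i)^{-1}\partial_i$. Then $T_z^*Z_iT_z=Z_i+z_i$.

**Definition 2.1.** Let $t\ge1$. A Schwartz function $a$ is *$t$-localized* if $\|Z_{i_1}\cdots Z_{i_n}a\|_2\le C_nt^n$ for all $n\ge0$ and all indices. It is *$t$-localized at $z_0$* if $T_{-z_0}a$ is $t$-localized. The constants $C_n$ are always uniform over the family of functions in question.

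Let $\Omega_0=\{|\zeta|\le1\}$ and $\Omega_k=\{r/4\le|\zeta|\le r\}$ for $k\ge1$. For a system $(\nu_k)$, put
$$w_k(\zeta)=\int|\mathcal Ag(\zeta)|^2\,d\nu_k(g),\qquad d\mu_k(g,z)=d\nu_k(g)\,dz .$$

**Definition 2.2.** The system is *covering* if the windows of $\nu_k$ are $r$-localized and, on $\Omega_k$,

$$w_k\gtrsim r^{-2d},\qquad \int|\partial^\beta\mathcal Ag|^2\,d\nu_k(g)\lesssim r^{2|\beta|-2d}\quad\text{for every }\beta. \tag{2.1}$$

It is *incoherent* if every window $g$ of $\nu_k$ satisfies

$$\mu_k\{(g',z):|V_{g'}g(z)|\ge r^{-1/8}\}\lesssim r^{-2d-1/4}. \tag{2.2}$$

Condition (2.1) is the coverage requirement of [1], at the best level that (1.1) permits. By (1.1) and Chebyshev's inequality, each section $\{z:|V_{g'}g(z)|\ge r^{-1/8}\}$ has measure at most $r^{1/4}$. So (2.2) needs to be checked only for large $k$.

### 2.1. Dilated Gauss windows

Identify $\mathbb R^{2d}$ with $\mathbb C^d$. For $U\in U(d)$, a metaplectic rotation of a dilated Gaussian gives a unit window $g$ with

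$$\mathcal Ag(\zeta)=\exp\Big(-\frac\pi2\big(r^{-2}|x|^2+r^2|y|^2\big)\Big),\qquad x+iy=U\zeta .$$

In system (G), $U$ has Haar distribution. For $d=1$ these are the fractional Fourier transforms of dilated Gaussians used in [1].

**Lemma 2.3.** *System (G) is covering. It is incoherent if $d\ge2$.*

*Proof.* The dilation multiplies each $Z_i$ by $r^{\pm1}$, and the rotation acts on $(Z_i)$ by an orthogonal matrix. Hence the windows are $r$-localized.

For $k=0$, (2.1) is clear. For $k\ge1$ and $\zeta\in\Omega_k$, the point $U\zeta$ is uniform on a sphere of radius comparable to $r$. Therefore

$$\mathbb P(|y|\le2/r)\gtrsim r^{-2d},\qquad \mathbb P(|y|\le u/r)\lesssim u^dr^{-2d}\quad(u\ge1). \tag{2.3}$$

Since $|x|\le r$, the first estimate gives the lower bound on $w_k$. The second gives the upper bounds in (2.1), because $|\partial^\beta\mathcal Ag|\lesssim r^{|\beta|}e^{-r^2|y|^2}$.

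For (2.2), write $\mathcal Ag=e^{-\pi\zeta^TS\zeta/2}$ and $\mathcal Ag'=e^{-\pi\zeta^TS'\zeta/2}$, where $\det S=\det S'=1$. Let $\sigma_i$ be the eigenvalues of $S^{-1}S'$. By (1.2),

$$\|V_{g'}g\|_\infty^2\le\int\mathcal Ag\,\mathcal Ag'=\prod_i\Big(\frac{\sigma_i^{1/2}+\sigma_i^{-1/2}}2\Big)^{-1/2}.$$

If $\|V_{g'}g\|_\infty\ge r^{-1/8}$, then $\max_i\sigma_i\le4r$, that is, $S'\le4rS$. Evaluating at $\zeta=U^{-1}x$ with $x$ real gives $\|\operatorname{Im}(U'U^{-1})\|\le2r^{-3/2}$. So $U'U^{-1}$ lies within $O(r^{-3/2})$ of $O(d)$, a compact submanifold of $U(d)$ of codimension $d(d+1)/2$. The measure in (2.2) is thus $O(r^{1/4-3d(d+1)/4})$. This exponent is at most $-2d-1/4$ when $(3d+1)(d-2)\ge0$. ∎

For $d=1$, (2.3) also holds with the $r^2$ equispaced angles $\pi l/r^2$. Theorem 1.2 remains valid for that finite choice.

### 2.2. Hermite windows

Let $d=1$. Then $\mathcal Ah_n(\zeta)=\mathfrak L_n(\pi|\zeta|^2)$, where $\mathfrak L_n(u)=e^{-u/2}L_n(u)$ is the Laguerre function. We use two classical estimates.

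The first is the Plancherel–Rotach formula [20, Theorem 8.22.8]. For $u=(4n+2)\cos^2\vartheta$, with $\vartheta$ in a compact subset of $(0,\pi/2)$,

$$\mathfrak L_n(u)=\frac{(-1)^n}{(\pi\sin\vartheta)^{1/2}(nu)^{1/4}}\Big(\sin\big[(n+\tfrac12)(\sin2\vartheta-2\vartheta)+\tfrac{3\pi}4\big]+O(n^{-1})\Big). \tag{2.4}$$

The second follows from [21, Lemma 1.5.3]. For $n\ge1$ and $u>0$,

$$|\mathfrak L_n(u)|\lesssim(nu)^{-1/4}+n^{-1/3}. \tag{2.5}$$

**Lemma 2.4.** *Systems (H) and (H2) are covering, and (H) is incoherent.*

*Proof.* Localization follows from the ladder relations for Hermite functions.

*Coverage.* The identities $uL_{n+1}'=(n+1)(L_{n+1}-L_n)$ and $L_n'-L_{n+1}'=L_n$ show that $X=(\mathfrak L_n,\mathfrak L_{n+1})$ solves

$$\mathfrak L_n'=\tfrac{n+1}u(\mathfrak L_{n+1}-\mathfrak L_n)+\tfrac12\mathfrak L_n,\qquad \mathfrak L_{n+1}'=\tfrac{n+1}u(\mathfrak L_{n+1}-\mathfrak L_n)-\tfrac12\mathfrak L_{n+1}.$$

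Together with $X(0)=(1,1)$, this shows that $X$ never vanishes on $[0,\infty)$. So (2.1) holds for bounded $k$ by compactness.

Now let $k$ be large, $r^2\le n\le2r^2$ and $\pi r^2/16\le u\le\pi r^2$. On this interval the coefficients of the system and all their derivatives are bounded, and (2.4) applies. Hence $X$ and each of its derivatives are $O(1/r)$. The chain rule gives $|\partial^\beta\mathcal Ah_n|\lesssim r^{|\beta|-1}$ on $\Omega_k$.

The phase in (2.4) has $u$-derivative $\frac12\tan\vartheta\asymp1$. Every $u$ in the interval is therefore within $O(1)$ of a point of the interval where $|\mathfrak L_n|\gtrsim1/r$. Gronwall's inequality gives $|X(u)|\gtrsim1/r$. Averaging over consecutive pairs yields $w_k\gtrsim r^{-2}$ for both systems.

*Incoherence.* Let $n,n'\in[r^2,2r^2]$ with $r$ large, and suppose that $\kappa=|\langle h_n,T_zh_{n'}\rangle|\ge r^{-1/8}$. Hermite functions are eigenfunctions of the fractional Fourier transform, so $\kappa$ is unchanged when $z$ is replaced by $e^{i\alpha}z$. For a suitable unimodular function $\omega$,
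$$\kappa=\Big\langle h_n,\ \frac1{2\pi}\int_0^{2\pi}\omega(\alpha)T_{e^{i\alpha}z}h_{n'}\,d\alpha\Big\rangle .$$
By Cauchy–Schwarz and (2.5),
$$\kappa^2\le\frac1{2\pi}\int_0^{2\pi}|\mathcal Ah_{n'}(z-e^{i\alpha}z)|\,d\alpha\lesssim(r|z|)^{-1/2}+r^{-2/3}.$$
It follows that $|z|\lesssim r^{-1/2}$.

The operator $H=\pi(Z_1^2+Z_2^2)$ satisfies $Hh_n=(n+\frac12)h_n$ and $T_z^*HT_z=H+2\pi z\cdot Z+\pi|z|^2$. Hence
$$|n-n'|\,\kappa\le\|(2\pi z\cdot Z+\pi|z|^2)h_{n'}\|_2\lesssim r^{1/2},$$
so $|n-n'|\lesssim r^{5/8}$. The measure in (2.2) is therefore $O(r^{5/8-2}\cdot r^{-1})=O(r^{-2-3/8})$. ∎

### 2.3. The reconstruction algorithm

Fix a smooth radial function $0\le\chi\le1$, supported in the unit ball and equal to $1$ for $|\zeta|\le1/2$. Put $\psi_0=\chi$ and $\psi_k=\chi(2^{-k}\,\cdot)-\chi(2^{1-k}\,\cdot)$, so that $\psi_k$ is supported in $\Omega_k$. From $n$ counts $(k_i,g_i,z_i)$ we form

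$$\widehat{\mathcal A}(\zeta)=\frac1n\sum_{i=1}^n\frac{\psi_{k_i}(\zeta)}{q_{k_i}w_{k_i}(\zeta)}\,\mathcal Ag_i(\zeta)\,e^{2\pi i[z_i,\zeta]} . \tag{2.6}$$

By (1.2), its expectation is $\mathcal Af\sum_{k\le k_*}\psi_k$. This is the region-by-region division of [1], with smooth cutoffs and least-squares weights.

Let $\Lambda=\frac12\mathbb Z^{2d}$. Choose a smooth $\phi$, supported in $[-1,1]^d$, with $\sum_{n\in\mathbb Z^d}|\phi(t-n/2)|^2=2^{-d}$. Then $\phi_\lambda=T_\lambda\phi$, $\lambda\in\Lambda$, is a Parseval frame [12, Section 6.4]. Write $c_\lambda=\langle f,\phi_\lambda\rangle$. Then $\|c\|_{\ell^2}=1$, $f=\sum c_\lambda\phi_\lambda$, and synthesis is a contraction from $\ell^2$ to $L^2$. We use the standard norm equivalences

$$\|f\|_{(s)}^2\asymp\int\langle z\rangle^{2s}|V_\varphi f(z)|^2dz\asymp\sum_\lambda\langle\lambda\rangle^{2s}|c_\lambda|^2 . \tag{2.7}$$

The first follows from the Bargmann transform; for the second, see [12, Chapter 12].

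Let $R=2^J$ be the smallest power of two with $R^{2s+2d}\ge B^2m$. Then

$$R^{2d}/m\asymp B^2R^{-2s}\asymp\varrho,\qquad m\le R^{2s+2d},\qquad J\lesssim\log m. \tag{2.8}$$

Any cutoff $2J\le k_*\le\infty$ is allowed. We split the counts into batches of sizes $m_j=\lfloor m/((j+1)(j+2))\rfloor$, $0\le j<J$. The upper bounds are trivial for bounded $m$, so we may assume $m_j\gtrsim m/(j+1)^2$.

With $z_*=-(R/4,\dots,R/4)$, the *blocks* of level $j$ are
$$Q_{j,i}=\Lambda\cap\big(z_*+2^{j-1}(i+[0,1)^{2d})\big),\qquad i\in\mathbb Z^{2d}.$$
Those with $i\in\mathcal I_j=\{0,\dots,2^{J-j}-1\}^{2d}$ partition $\Lambda\cap[-R/4,R/4)^{2d}$ and are called *active*. An active block of level $j+1$ is identified with the set $P\subset\mathcal I_j$ of its $4^d$ children. We fix one child $i_P\in P$.

**Algorithm 1** (with a parameter $p\ge6d+1$).

1. Each active block of level $0$ is a single point. Assign to it the corresponding unit vector of $\ell^2(\Lambda)$.
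2. For $j=0,\dots,J-1$, given unit vectors $e_i$ supported in $Q_{j,i}$, $i\in\mathcal I_j$:
   - Compute $\widehat{\mathcal A}$ from batch $j$. Put $a_i=\sum_\lambda e_i(\lambda)\phi_\lambda$ and $\hat G_{il}=\langle\widehat{\mathcal A},\mathcal A(a_i,a_l)\rangle$.
   - For each active block $P$ of level $j+1$, choose as *anchor* an index $\hat l\in\mathcal I_j$ at which $\langle l-i_P\rangle^{-p}\operatorname{Re}\hat G_{ll}$ is largest.
   - Let $e_P$ be the normalization of $\sum_{i\in P}\hat G_{i\hat l}\,e_i$, or $e_{i_P}$ if this sum vanishes.
3. With $e$ the single vector of level $J$, return $\hat f=\sum_\lambda e(\lambda)\phi_\lambda$.

The anchor may lie outside $P$. It serves only as a phase reference and is not merged with $P$. A bright neighbor can thus be used without enlarging the support of $e_P$.

## 3. Stability estimates

Throughout this section the system is covering. We put $\gamma=2d-\frac1{20}$ if it is also incoherent, and $\gamma=2d$ otherwise. We first bound the noise in the entries $\hat G_{il}$, then the error of one merging step, and finally the total error.

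### 3.1. Propagation of data noise

**Lemma 3.1.** *Let $t\ge1$ and $N\ge0$.*

*(a) If $a,a'$ are $t$-localized, then $\|\langle\zeta/t\rangle^N\partial^\beta\mathcal A(a,a')\|_2\lesssim t^{|\beta|}$.*

*(b) If a unit vector $e\in\ell^2(\Lambda)$ is supported within distance $O(t)$ of $z_0$, then $\sum e(\lambda)\phi_\lambda$ is $t$-localized at $z_0$.*

*(c) If $g$ is $t$-localized and $u=\sum u_\lambda\phi_\lambda$ with $(u_\lambda)\in\ell^2$, then*
$$|V_gu(z)|^2\lesssim\sum_\lambda|u_\lambda|^2\langle(\lambda-z)/t\rangle^{-N}.$$

*Proof.* Let $i'$ be the index conjugate to $i$. Direct calculation gives
$$\zeta_i\mathcal A(a,a')=\mathcal A(Z_ia,a')-\mathcal A(a,Z_ia'),$$
$$\partial_i\mathcal A(a,a')=\pm\pi \mathrm i\,\big(\mathcal A(Z_{i'}a,a')+\mathcal A(a,Z_{i'}a')\big).$$
Iterating and applying (1.1) proves (a).

The shifts of a Schwartz function along a translate of $\Lambda$ form a Bessel sequence, with a bound independent of the translate. Together with $Z_iT_{\lambda-z_0}=T_{\lambda-z_0}(Z_i+(\lambda-z_0)_i)$, this proves (b).

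The Bessel property and the first identity also give
$$\sum_\lambda\langle(\lambda-z)/t\rangle^N|\mathcal A(g,\phi)(\lambda-z)|^2\lesssim1.$$
Now (c) follows from Cauchy–Schwarz. ∎

**Lemma 3.2.** *If the system is incoherent, then for every $u\in L^2$ and every measurable $K$,*
$$\int|K|^2|V_gu|^2\,d\mu_k\lesssim r^{-1/8}\big(\|K\|_{L^2(\mu_k)}^2+r^{-2d}\|K\|_\infty^2\big)\|u\|_2^2 .$$

*Proof.* Let $\|u\|_2=1$ and $E=\{(g,z):|V_gu(z)|^2\ge2r^{-1/8}\}$. Suppose that $n$ points of $E$ give vectors $T_zg$ whose pairwise inner products have modulus less than $r^{-1/8}$. Their Gram matrix has norm at most $1+nr^{-1/8}$. Testing against $u$ gives $2nr^{-1/8}\le1+nr^{-1/8}$, so $n\le r^{1/8}$.

Take a maximal such family. Every point of $E$ gives a vector whose inner product with some member has modulus at least $r^{-1/8}$. Hence (2.2) yields $\mu_k(E)\lesssim r^{-2d-1/8}$. Split the integral over $E$ and its complement, and use $|V_gu|\le1$ on $E$. ∎

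The next estimate shows that the noise in an entry depends only on the energy of the signal nearby. Define
$$M(z_0,t)=\sum_\lambda|c_\lambda|^2\langle(\lambda-z_0)/t\rangle^{-2p}.$$

**Proposition 3.3.** *Let $a,a'$ be $t$-localized at $z_0$, and let $\widehat{\mathcal A}$ be computed from $n$ counts. For every $N$,*
$$\mathbb E\big|\langle\widehat{\mathcal A},\mathcal A(a,a')\rangle-\langle f,a\rangle\overline{\langle f,a'\rangle}\big|^2\lesssim\frac{t^\gamma\log^2(2t)}n\,M(z_0,t)+\big(t\,2^{-k_*}\big)^N .$$

*Proof.* Shifting $a$ and $a'$ by $z_0$ multiplies $\mathcal A(a,a')$ by $e^{2\pi i[z_0,\zeta]}$. By (1.1), the bias is at most the $L^2$ norm of $\mathcal A(a,a')$ on $\{|\zeta|\ge2^{k_*-1}\}$. Lemma 3.1(a) bounds its square by the last term.

Set
$$K_k(g,z)=\int\frac{\psi_k\,\mathcal Ag}{w_k}\,\overline{\mathcal A(a,a')}\,e^{2\pi i[z,\zeta]}\,d\zeta,\qquad X_k=\int|K_k|^2|V_gf|^2\,d\mu_k .$$
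The estimator is the average of $n$ independent copies of $K_k(g,z)/q_k$. Its variance therefore satisfies

$$\operatorname{Var}\lesssim\frac1n\sum_k(k+1)^2X_k. \tag{3.1}$$

*The kernel.* Put $\bar t=\max(t,r)$ and $\kappa=t/\bar t$. We claim that, for every $N$,

$$\int\langle(z-z_0)/\bar t\,\rangle^N|K_k|^2\,d\mu_k\lesssim\kappa^Nr^{2d},\qquad \|K_k\|_\infty^2\lesssim\kappa^Nr^{4d}. \tag{3.2}$$

A common shift of $a,a'$ translates $K_k$, so we may take $z_0=0$. By (2.1) and the Leibniz rule, $|\partial^\beta w_k|\lesssim r^{|\beta|-2d}$ on $\Omega_k$. Hence $|\partial^\beta(\psi_k/w_k)|\lesssim r^{|\beta|+2d}$, and another use of (2.1) gives
$$\int\big|\partial^\beta(\psi_k\mathcal Ag/w_k)\big|^2\,d\nu_k\lesssim r^{2|\beta|+2d}\,\mathbf 1_{\Omega_k}.$$
Lemma 3.1(a) gives $\|\partial^\beta\mathcal A(a,a')\|_{L^2(\Omega_k)}^2\lesssim\kappa^Nt^{2|\beta|}$. By Plancherel and the Leibniz rule,
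$$\int|z^\alpha K_k|^2\,d\mu_k\lesssim\kappa^N\,\bar t^{\,2|\alpha|}r^{2d}$$
for every $\alpha$. This is the first claim. The second follows from Cauchy–Schwarz and $\|\mathcal Ag\|_2=1$.

*The general case.* By Lemma 3.1(c), $|V_gf(z)|^2\lesssim\langle(z-z_0)/\bar t\,\rangle^{2p}M(z_0,\bar t)$. So (3.2) gives

$$X_k\lesssim\kappa^Nr^{2d}M(z_0,\bar t). \tag{3.3}$$

*The incoherent case.* Write $f=f_1+f_2$, where $f_1$ collects the terms $c_\lambda\phi_\lambda$ with $\langle(\lambda-z_0)/\bar t\,\rangle^{2p}\le\bar t^{\,1/16}$. Then $\|f_1\|_2^2\le\bar t^{\,1/16}M(z_0,\bar t)$. Lemma 3.1(c), with exponent $4p$, gives
$$|V_gf_2(z)|^2\lesssim\langle(z-z_0)/\bar t\,\rangle^{4p}\,\bar t^{\,-1/16}M(z_0,\bar t).$$
Apply Lemma 3.2 to $f_1$ and this pointwise bound to $f_2$. With (3.2) and $r\le\bar t$, we get

$$X_k\lesssim\kappa^N\,\bar t^{\,2d-1/16}M(z_0,\bar t). \tag{3.4}$$

*Summation.* We have $M(z_0,\bar t)\le\kappa^{-2p}M(z_0,t)$. Take $N>2p+2d$. By (3.3), the sum in (3.1) is $O(t^{2d}\log^2(2t)M(z_0,t))$. In the incoherent case, (3.4) gives $O(t^{2d-1/16}\log^3(2t)M(z_0,t))$, which is within the stated bound. ∎

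### 3.2. The error of one merging step

At level $j$, put $b_i=\langle c,e_i\rangle=\langle f,a_i\rangle$ for $i\in\mathcal I_j$, and $b_i=0$ otherwise. For $i\in\mathbb Z^{2d}$, define
$$M_i=\sum_{\lambda\in Q_{j,i}}|c_\lambda|^2,\qquad \delta_i=M_i-|b_i|^2\ge0,\qquad D_j=\sum_i\delta_i=1-\sum_i|b_i|^2 .$$
Thus $D_j$ is the energy lost up to level $j$. Set
$$v_j=\frac{(j+1)^42^{j\gamma}}m,\qquad\theta=\frac{6d+1}p,\qquad\Gamma_j=\sum_{i\in\mathcal I_j}\big(v_j+v_j^{1-\theta}M_i^\theta\big).$$
The numbers $\Gamma_j$ are deterministic.

**Proposition 3.4.** *For $0\le j<J$,*
$$\sqrt{\mathbb ED_{j+1}}\le\sqrt{\mathbb ED_j}+C\sqrt{\Gamma_j}.$$

*Proof.* Condition on the earlier batches, so that the $e_i$ are fixed. Write $v=v_j$ and $\xi_{il}=\hat G_{il}-b_i\overline{b_l}$.

Let $\tau=\langle i-l\rangle$. By Lemma 3.1(b), $a_i$ and $a_l$ are $2^j\tau$-localized at a point of $Q_{j,i}$. Since $2^j\tau\lesssim R$ and $k_*\ge2J$, (2.8) shows that the bias term in Proposition 3.3 is $O(m^{-2})$ for large $N$. Also $m^{-1}\le v$. Therefore

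$$\mathbb E|\xi_{il}|^2\lesssim v\,\tau^{2d+1}\Big(v+\sum_n(|b_n|^2+\delta_n)\langle(n-i)/\tau\rangle^{-2p}\Big). \tag{3.5}$$

For an active block $P$ of level $j+1$, let $b_P=(b_i)_{i\in P}$ and $\xi_{Pl}=(\xi_{il})_{i\in P}$. Then
$$D_{j+1}=D_j+\sum_P\ell_P,\qquad \ell_P=|b_P|^2-|\langle c,e_P\rangle|^2 .$$
Here $\ell_P$ is the squared distance from $b_P$ to a complex line containing $\overline{b_{\hat l}}\,b_P+\xi_{P\hat l}$. Hence

$$\ell_P\le\min\big(|b_P|^2,\ |\xi_{P\hat l}|^2/|b_{\hat l}|^2\big). \tag{3.6}$$

Fix $P$ and define
$$\tau_l=\langle l-i_P\rangle,\qquad W_l=\tau_l^{-p},\qquad S=\max_lW_l|b_l|^2,$$
$$\Delta_P=\sum_nW_n\delta_n,\qquad \alpha_P=v\Big(1+\sum_{l:\ \tau_l^p\le2|b_l|^2/v}\tau_l^{4d+1}\Big).$$
We claim that

$$\mathbb E\ell_P\lesssim\alpha_P+\sqrt{\alpha_P\Delta_P}. \tag{3.7}$$

The weights of the children of $P$ are bounded below, so $\ell_P\lesssim S$. This proves (3.7) if $S\le v$. Assume now that $S>v$.

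*The choice of anchor.* Let $\mathcal C=\{l:W_l|b_l|^2\ge S/2\}$. This set does not depend on batch $j$. Put
$$Y=\sum_{l\in\mathcal I_j}W_l^2|\xi_{ll}|^2+\sum_{l\in\mathcal C}W_l|\xi_{Pl}|^2 .$$
If $W_l|\xi_{ll}|\ge S/4$ for some $l$, then $\ell_P\lesssim S\le16Y/S$. Otherwise the rule for the anchor forces $\hat l\in\mathcal C$, and (3.6) gives $\ell_P\le2Y/S$. In both cases $\ell_P\lesssim Y/S$.

*The first sum in $Y$.* We have $W_l\langle n-l\rangle^{-p}\le W_n$, and hence $W_l^2\langle n-l\rangle^{-2p}\le W_l^{1/2}W_n^{3/2}$. Moreover $\sum_lW_l^{1/2}\lesssim1$, because $p>4d$. By (3.5), the expectation of the first sum is at most a constant times
$$v\Big(v+\sum_nW_n^{3/2}(|b_n|^2+\delta_n)\Big)\lesssim v(S+\Delta_P).$$

*The second sum in $Y$.* For $i\in P$ we may replace $i$ by $i_P$ and $\tau$ by $\tau_l$ on the right of (3.5). Since $\tau_n\le\tau_l\langle(n-i_P)/\tau_l\rangle$,
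$$W_l\langle(n-i_P)/\tau_l\rangle^{-2p}\le W_n\langle(n-i_P)/\tau_l\rangle^{-p}.$$
Using $W_n|b_n|^2\le S$ and $\sum_n\langle n/\tau_l\rangle^{-p}\lesssim\tau_l^{2d}$, we obtain
$$W_l\,\mathbb E|\xi_{Pl}|^2\lesssim v\,\tau_l^{4d+1}(S+\Delta_P).$$
Every $l\in\mathcal C$ satisfies $\tau_l^p\le2|b_l|^2/v$, because $S>v$.

Together these estimates give $\mathbb EY\lesssim\alpha_P(S+\Delta_P)$. Consequently
$$\mathbb E\ell_P\lesssim\min\big(S,\ \alpha_P+\alpha_P\Delta_P/S\big),$$
which implies (3.7).

*Summation over $P$.* Clearly $\sum_P\Delta_P\lesssim D_j$. For fixed $l$ and any $x\ge0$, the sum of $\langle l-i_P\rangle^{4d+1}$ over the $P$ with $\langle l-i_P\rangle\le x$ is $O(x^{6d+1})$. Hence
$$\sum_P\alpha_P\lesssim\sum_{l\in\mathcal I_j}v\big(1+(|b_l|^2/v)^\theta\big)\le\Gamma_j .$$
Apply Cauchy–Schwarz to (3.7), remove the conditioning, and use Jensen's inequality. This gives
$$\mathbb ED_{j+1}\le\mathbb ED_j+C\Gamma_j+C\sqrt{\Gamma_j\,\mathbb ED_j},$$
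which implies the assertion. ∎

### 3.3. Approximation error and total error

The approximation error is the energy outside the active cube. By (2.7) and (2.8),

$$D_0\lesssim B^2R^{-2s}\asymp\varrho. \tag{3.8}$$

**Lemma 3.5.** *Suppose $\theta<d/(s+d)$, and put $\epsilon_j=(j+1)^42^{j(\gamma-2d)}$. Then*
$$\Gamma_j\lesssim(\epsilon_j+\epsilon_j^{1-\theta})\varrho+v_jR^{2(s+d)\theta}.$$

*Proof.* We have $v_j|\mathcal I_j|\asymp\epsilon_j\varrho$. There are $O(1)$ blocks within distance $2^j$ of the origin. For each of them, $v_j^{1-\theta}M_i^\theta\le v_jm^\theta\le v_jR^{2(s+d)\theta}$.

For dyadic $u$ with $2^j\le u\lesssim R$, there are $O((u/2^j)^{2d})$ blocks at distance between $u$ and $2u$ from the origin. Their total energy is $O(B^2u^{-2s})$. By Hölder's inequality, they contribute
$$O\big((u/2^j)^{2d(1-\theta)}(B^2u^{-2s})^\theta\big)$$
to $\sum M_i^\theta$. The exponent of $u$ is positive, so the sum over $u$ is $O(|\mathcal I_j|^{1-\theta}\varrho^\theta)$. Multiplying by $v_j^{1-\theta}$ gives $O(\epsilon_j^{1-\theta}\varrho)$. ∎

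*Proof of Theorem 1.1(a).* By Lemmas 2.3 and 2.4, the system is covering and incoherent, so $\epsilon_j=(j+1)^42^{-j/20}$. Take $p=80(6d+1)(s+d)$. Then $2(s+d)\theta=1/40$, and for $j<J$,
$$v_jR^{1/40}\lesssim J^4R^{-1/40}\varrho .$$
Proposition 3.4, Lemma 3.5 and (3.8) give
$$\sqrt{\mathbb ED_J}\lesssim\sqrt\varrho\,\Big(1+\sum_{j\ge0}(\epsilon_j+\epsilon_j^{1-\theta})^{1/2}+J^3R^{-1/80}\Big)\lesssim\sqrt\varrho .$$
Since synthesis is a contraction, $\operatorname{dist}(f,\hat f)^2\le2-2|\langle c,e\rangle|\le2D_J$. ∎

*Proof of Theorem 1.2.* Here $d=1$ and $\gamma=2$. Constants may depend on $B$, so we may assume that $m$ is large. Put
$$\sigma=\frac s{s+1},\qquad\eta=\frac\sigma8,\qquad p=\frac{7(s+1)}\eta,\qquad j_1=\lfloor(1-\eta)J\rfloor.$$
Run Algorithm 1 up to level $j_1$. Then use batch $j_1$ to merge all remaining blocks at once, with the index of the largest $\operatorname{Re}\hat G_{ll}$ as anchor.

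For $j<j_1$ we have $v_j\lesssim J^4R^{-2\eta}\varrho$, and $2(s+1)\theta=2\eta$. Lemma 3.5 gives $\Gamma_j\lesssim J^4\varrho$. By Proposition 3.4, $\mathbb ED_{j_1}\lesssim J^6\varrho$.

For the last step, note that the windows of $\nu_k$ satisfy $\|V_g\varphi\|_\infty^2\lesssim1/r$. For (G) this follows from $\int\mathcal Ag\,\mathcal A\varphi=2/(r+r^{-1})$. For (H2) it follows from $|V_{h_n}\varphi(z)|^2=e^{-\pi|z|^2}(\pi|z|^2)^n/n!$ and Stirling's formula. Split the integral $f=\int\mathcal A(f,\varphi)(\zeta)T_\zeta\varphi\,d\zeta$ at $|\zeta|=u$. By (2.7),
$$\|V_gf\|_\infty\lesssim ur^{-1/2}+u^{-s}.$$
The choice $u=r^{1/(2s+2)}$ gives $\|V_gf\|_\infty^2\lesssim r^{-\sigma}$. Insert this and (3.2), with $t=R$, into (3.1). The squared bias is again $O(m^{-2})$, so every entry at level $j_1$ satisfies
$$\mathbb E|\xi_{il}|^2\lesssim J^4R^{-\sigma}\varrho .$$

Let $n=|\mathcal I_{j_1}|\lesssim R^{2\eta}$ and $Y=\sum_{i,l}|\xi_{il}|^2$, and let $\ell$ be the energy lost in the last step. If $|b|^2<1/2$, then $\ell\le|b|^2\le D_{j_1}$. Otherwise $S=\max_l|b_l|^2\ge1/(2n)$, and there are two cases.

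- If some $|\xi_{ll}|\ge S/4$, then $\ell\le1\le64n^2Y$.
- If not, the anchor satisfies $|b_{\hat l}|^2\ge S/2$, and $\ell\le4nY$ as in (3.6).

Thus
$$\mathbb E\ell\lesssim\mathbb ED_{j_1}+n^4J^4R^{-\sigma}\varrho\lesssim J^6\varrho .$$
We conclude as in the previous proof. With $k_*=2J$, system (H2) uses $4J+2$ windows. ∎

## 4. Lower bounds

### 4.1. Arbitrary windows

*Proof of Theorem 1.1(b).* We use Assouad's method. Let $F=\{n\in\mathbb N_0^d:1\le|n|\le R^2\}$, so that $|F|\asymp R^{2d}$. For $\omega\in\{\pm1\}^F$ and $\delta^2=c_0/m$, set
$$f_\omega=\sqrt{1-|F|\delta^2}\,h_0+\delta\sum_{n\in F}\omega_nh_n .$$
By (2.8) and $\varrho\le1$, a small constant $c_0\le1/4$ ensures that $|F|\delta^2\le1/2$ and
$$\|f_\omega\|_{(s)}^2\le1+|F|\delta^2(1+R^2)^s\le B^2.$$
If $\omega$ and $\omega'$ differ in $n$ places, then $\langle f_\omega,f_{\omega'}\rangle=1-2n\delta^2\ge0$ and $\operatorname{dist}(f_\omega,f_{\omega'})^2=4n\delta^2$.

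Let $\omega,\omega'$ differ in one place. For every window, (1.1) gives
$$\int|V_gf_\omega||V_gf_{\omega'}|\ge1-2\delta^2.$$
By successive conditioning, the two laws of all the data have Hellinger affinity at least $(1-2\delta^2)^m\ge1/2$, also for adaptively chosen windows. Their total variation distance is therefore at most $\sqrt3/2$. The same bound holds for any quantum measurement, since the trace distance of the $m$-fold product states is $(1-(1-2\delta^2)^{2m})^{1/2}$.

Given $\hat f$, choose $\hat\omega$ with $f_{\hat\omega}$ closest to $\hat f$. Then $\operatorname{dist}(f_\omega,f_{\hat\omega})\le2\operatorname{dist}(f_\omega,\hat f)$. By Assouad's lemma [22, Theorem 2.12], for some $\omega$ the expected number of wrong signs is at least $\frac12(1-\frac{\sqrt3}2)|F|$. The risk is thus at least a constant times $|F|\delta^2\asymp\varrho$. ∎

### 4.2. Few windows

The following argument uses the two-bump signals behind the ill-posedness result of [5].

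**Proposition 4.1.** *Let $d=1$, $B\ge2$ and $m\ge2$. Consider the worst-case mean square error over $\mathcal S(s,B)$ of any estimator based on $m$ counts.*

*(a) If the windows come from a fixed finite family of Hermite functions and rotated dilated Gaussians, the error is at least $c(\log m)^{-s}$. Here $c$ depends on $s$ and the family.*

*(b) If they come from any $N$ rotated dilated Gaussians, which may depend on $m$, the error is at least $c_s(N^2\log m)^{-s}$.*

*Proof.* For $|z|\ge1$, let $\varepsilon=c_1|z|^{-s}$ and
$$f_\pm=(\varphi\pm i\varepsilon T_z\varphi)/\sqrt{1+\varepsilon^2}.$$
These are unit vectors, because $\langle\varphi,T_z\varphi\rangle$ is real. By (2.7), they lie in $\mathcal S(s,2)$ if $c_1\le1$ is small. Moreover,
$$\operatorname{dist}(f_+,f_-)^2\ge1-|\langle f_+,f_-\rangle|^2=\frac{4\varepsilon^2(1-e^{-\pi|z|^2})}{(1+\varepsilon^2)^2}\gtrsim|z|^{-2s}.$$
For one count with window $g$, the two laws have total variation distance at most $2I_g(z)$, where
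$$I_g(z)=\int|V_g\varphi(\zeta)|\,|V_g\varphi(\zeta-z)|\,d\zeta .$$
Suppose that $I_g(z)\le1/(4m)$ for every available window. Coupling the counts one at a time shows that the laws of all the data are at distance at most $1/2$. The error is then at least a constant times $|z|^{-2s}$.

In (a), $I_g(z)\le Ce^{-c|z|^2}$, so $|z|\asymp\sqrt{\log m}$ suffices.

In (b), (1.2) shows that $|V_g\varphi|^2$ is a Gaussian density whose covariance $\Sigma$ has eigenvalues $(1+a^{\pm1})/(4\pi)$ for some $a\ge1$. If $\ell_g$ is its long axis, then

$$I_g(z)=e^{-z^T\Sigma^{-1}z/8}\le e^{-\pi\operatorname{dist}(z,\ell_g)^2/4}. \tag{4.1}$$

Some direction makes an angle of at least $\pi/(2N)$ with all $N$ axes. For $z$ in that direction, $\operatorname{dist}(z,\ell_g)\ge|z|/N$. Take $|z|=2N\sqrt{\log(4m)}$. ∎

**Remark 4.2.** For every dilation, the average of (4.1) over all rotations is $O(1/|z|)$. The signals $(\varphi\pm iT_z\varphi)/\sqrt2$ therefore produce data within $O(1/|z|)$ in $L^1$, however the counts are shared among the scales of (G). So the worst-case stability constant on a disc still grows like a power of its radius. The upper bounds avoid this loss because only a few relative phases have to be recovered over long distances.

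## 5. Conclusions

With the Hermite and Gaussian windows of [1], used at all scales, STFT phase retrieval from counts has the same minimax rate as denoising with known phase. A fixed finite family of these windows gives at best a logarithmic rate. The direct formula suffices for the reconstruction, provided that it is applied scale by scale with local anchors.

We have not determined whether the logarithms in Theorem 1.2 can be removed. The design need not depend on $s$ and $B$, but the parameters of the estimator do. The model assumes exactly known windows and no background counts, and the constants have not been optimized.
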